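# A Critical Dimension for the Stability of Coordinate Descent in Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

The QICD algorithm of Peng and Wang fits nonconvex penalized quantile regression through a sequence of weighted medians. We ask how its iterates react to a small change in the initial value or the responses. Near the oracle estimator the iterates contract geometrically, yet their derivative behaves like a product of independent random projections and may grow geometrically. For Gaussian covariates, homoscedastic errors and no intercept, this product is a Gibbs sampler for an improper density. Its Lyapunov exponent is negative with two or three active coefficients, zero with four, and positive with five or more, for every covariance matrix and quantile level. With an intercept or heteroscedastic errors, the exponent is positive in all sufficiently large models. When the model size diverges, a single sweep is exponentially ill conditioned, at the rate $2/\sqrt e$ per coordinate for independent covariates and homoscedastic errors. Amplified perturbations saturate at size $n^{-1+o(1)}$, far below the sampling error.

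**Key Words:** Coordinate descent; Gibbs sampler; Lyapunov exponent; Quantile regression; SCAD; Weighted median.

## 1. INTRODUCTION

Suppose that iid observations follow the model $Y_i=x_i^T\beta^*+\epsilon_i$, $i=1,\dots,n$, where the $\tau$th conditional quantile of $\epsilon_i$ is zero and few of the $p$ coefficients are nonzero. Peng and Wang (2015) estimated $\beta^*$ with the QICD algorithm, which majorizes a nonconvex penalty and then updates one coefficient at a time by a weighted median. In their simulations it was much faster than solving each majorized problem by linear programming, and about as accurate.

Work on such algorithms has concentrated on their speed and on where they stop, since they can stall short of a minimizer (Wu and Lange 2008; Kim and Basu 2025; Naik and Kundu 2026). We ask a question that appears to be new: does QICD forget a small change in its input, or amplify it? The answer governs the local influence of the data on the computed estimate and the output of automatic differentiation.

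One expects forgetting. At scales above $1/n$ the quantile loss is nearly quadratic, and coordinate descent on a quadratic is the contractive Gauss–Seidel iteration. For smooth losses with separable penalties, Bertrand et al. (2022) proved under nondegeneracy conditions that the Jacobians of the coordinate descent iterates converge to that of the solution. Bolte, Pauwels, and Vaiter (2022) treated nonsmooth iterations whose generalized Jacobians are contractive. Neither result covers the weighted median update.

We show that the expectation fails on ordinary random data. Each update is determined by one observation, so its derivative is a random projection whose *mean* is the Gauss–Seidel step. We identify the law of these projections along the actual run, in which the same data are reused in every sweep. We then show that in the Gaussian model their product expands exactly when more than four coefficients are active.

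Several ingredients have precedents. Hong (2009) showed that the pathwise derivative of a single sample quantile is asymptotically unbiased but inconsistent. Selection in proportion to weight is familiar from weighted voting (Neyman 1982), and Mallows (1980) related the selection probabilities of a median filter to its linear part. Our one-sweep recursion is a size-biased version of that used by Viswanath and Trefethen (1998) for random triangular matrices. Viewing Gibbs updates as orthogonal projections goes back at least to Amit (1991). Dimension four is also critical for isotropic Brownian flows of gradient type (Le Jan 1985; Baxendale and Harris 1986). Those flows are rotation invariant and independent over time, and QICD is neither.

Section 2 gives the setting, and Section 3 describes the derivative of the algorithm. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the appendices.

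## 2. QICD NEAR THE ORACLE ESTIMATOR

Write $r_i(\beta)=Y_i-x_i^T\beta$, $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and $L(\beta)=n^{-1}\sum_i\rho_\tau(r_i(\beta))$. The model may include an unpenalized intercept. Let $p_\lambda$ be the SCAD or MCP penalty, so that $p_\lambda'(0+)=\lambda$ and $p_\lambda'=0$ on $[a\lambda,\infty)$. At a current value $\bar\beta$, QICD forms
$$L(\beta)+\sum_{j=1}^p p_\lambda'(|\bar\beta_j|+)|\beta_j|$$
and minimizes it exactly over each coordinate in turn, starting with the intercept (Peng and Wang 2015, eq. 9). We take the smallest minimizer in case of ties. One pass through the coordinates is a *sweep*, and $\bar\beta$ is refreshed after any number of sweeps.

Let $A$ consist of the nonzero coefficients of $\beta^*$ and the intercept, if there is one. Let $d=|A|\ge2$. We impose three conditions, with $C_0$ a constant.

**(C1)** The penalized covariates are centered and jointly Gaussian, with variances at most $C_0$. The covariance matrix $\Sigma$ of those in $A$ has eigenvalues in $[1/C_0,C_0]$.

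**(C2)** The conditional density $f(\cdot\mid x)$ of the error is bounded by $C_0$, is $C_0$-Lipschitz, and satisfies $f(0\mid x)\ge1/C_0$.

**(C3)** There is $b_n=n^{-1/2+o(1)}$ with $d\log(np)/\sqrt n=o(b_n)$ and $b_n=o(\lambda)$. Every penalized $j\in A$ has $|\beta_j^*|\ge(a+1)\lambda$. The initial value $\beta^0$ is nonrandom, is supported on $A$, and satisfies $\|\beta^0-\beta^*\|=O(b_n)$.

Condition (C3) allows $p\gg n$. It places the algorithm in its most favorable position, with the right model and nearly the right coefficients. We call the errors *homoscedastic* if $f(0\mid x)$ is constant. When we call $d$ *fixed*, the law of the active covariates and the error is also fixed.

## 3. THE DERIVATIVE OF THE ALGORITHM

### 3.1 THE PIVOTS

Lemma 1 below shows that only the coordinates in $A$ move. We therefore label them $1,\dots,d$, restrict all vectors to $A$, and let $f$ denote the error density given the active covariates. Let $\hat\beta$ be an oracle estimator, that is, a minimizer of $L$ over $\mathbb R^A$.

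Let $\beta^t$ be the result of $t$ cyclic coordinate updates of $L$ on $\mathbb R^A$, and let $j=j_t$ be the coordinate updated at time $t$. With *breakpoints* $v_i=\beta_j^{t-1}+r_i(\beta^{t-1})/x_{ij}$,
$$\beta_j^t=\min\Big\{v:\ \sum_i|x_{ij}|\,I(v_i\le v)\ge\sum_i\rho_\tau(x_{ij})\Big\}.\tag{1}$$
The observation $i_t$ with $v_{i_t}=\beta_j^t$ is the *pivot*.

**Lemma 1.** *Assume (C1)–(C3). With probability $1-O(1/n)$, QICD leaves the coordinates outside $A$ at zero and generates the sequence $\beta^t$, and $\hat\beta$ and all $\beta^t$ lie within $O(b_n)$ of $\beta^*$. Almost surely, each $\beta^t$ is affine near $\beta^0$, with Jacobian*
$$J_t=\Pi_t\cdots\Pi_1,\qquad \Pi_t=I-e_{j_t}x_{i_t}^T/x_{i_tj_t},$$
*and the kernel of $J_t$, $t\ge1$, is spanned by $e_1$.*

A *direction* will mean a nonrandom unit vector $z$ with $z_1=0$. The matrix $J_t$ also measures sensitivity to the data. If each $Y_i$ is replaced by $Y_i+\varepsilon x_i^Tz$, then $\hat\beta$ moves by $\varepsilon z$, whereas by equivariance $\beta^t$ has derivative $z-J_tz$ in $\varepsilon$.

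### 3.2 THE LAW OF THE PIVOT

Define $H=E\{f(0\mid x)xx^T\}$ and the probability measures
$$\mu_j(B)=E\{x_j^2f(0\mid x)I(x\in B)\}/H_{jj}.$$
One factor $|x_j|$ reflects the density of a breakpoint, and the other its weight in (1). Let $\mathcal B_j$ be the class of sets $\{x:x^Tz/x_j\le y\}$ with $z\in\mathbb R^d$ and $y\in\mathbb R$. Let $\mathcal F_t$ be generated by the active covariates, the iterates $\beta^1,\dots,\beta^t$, and the signs of all residuals at those iterates. Put
$$\Delta_t=\sup_{B\in\mathcal B_{j_t}}\big|\Pr(x_{i_t}\in B\mid\mathcal F_{t-1})-\mu_{j_t}(B)\big|,\qquad g_t=\min_{i\ne i_t}|v_i-v_{i_t}|.$$

For $1/2<\alpha<1$, let $T_\alpha$ be the time at the end of the first sweep that moves the iterate by at most $n^{-\alpha}$. This tolerance lies below the sampling error and above the spacing of the breakpoints. The next lemma says that until then each pivot is almost a fresh draw from $\mu_j$.

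**Lemma 2.** *Assume (C1)–(C3). Let $T=d$, or let $d$ be fixed and $T=T_\alpha$. There is $c>0$ such that, for every $\eta>0$, with probability tending to one, $\Delta_t\le n^{-c}$ and $g_t\ge n^{-1-\eta}$ for all $t\le T$.*

### 3.3 A GIBBS SAMPLER

Take independent $\xi_t\sim\mu_{j_t}$, and set $\Pi_t^*=I-e_{j_t}\xi_t^T/\xi_{tj_t}$ and $J_t^*=\Pi_t^*\cdots\Pi_1^*$. The mean of $\Pi_t^*$ is the Gauss–Seidel step $P_{j_t}$, where $P_j=I-e_je_j^TH/H_{jj}$. Hence $EJ_t^*\to0$. The typical size of $J_t^*$ is instead governed by the Lyapunov exponent
$$\gamma=\lim_{k\to\infty}(kd)^{-1}E\log\|J_{kd}^*\|.$$

**Lemma 3.** *Assume (C1) and (C2), with $d$ fixed.*

1. *The limit $\gamma$ exists and is finite, and $E\log\|J^*_{kd}z\|=kd\gamma+o(k)$ uniformly over directions $z$. The same holds with the first coordinate of $J^*_{kd}z$ deleted.*
2. *With homoscedastic errors and no intercept, the chain $J_t^*z$ is the cyclic Gibbs sampler for the improper density $(z^T\Sigma z)^{-2}$ on $\mathbb R^d$.*

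## 4. STABILITY THEORY

The density in Lemma 3 has infinite mass near the origin when $d\le4$, and near infinity when $d\ge4$. Our first theorem shows that the sampler escapes exponentially fast toward whichever end alone has infinite mass.

**Theorem 1.** (Critical dimension) *Assume (C1) and (C2).*

1. *With homoscedastic errors and no intercept, for every $\Sigma$ and $\tau$,*
$$\gamma<0\ \text{ if } d\le3,\qquad\gamma=0\ \text{ if } d=4,\qquad\gamma>0\ \text{ if } d\ge5.$$
2. *In general, $\gamma\ge c-C/d$, where $c,C>0$ depend only on $C_0$.*
3. *With homoscedastic errors, an intercept and $d\ge5$, we have $\gamma>0$ for all $\Sigma$ in a neighborhood of the positive diagonal matrices.*

Theorem 2 transfers this to the algorithm. Let $\varrho<1$ be the spectral radius of $P=P_d\cdots P_1$. It is positive, for example, when $H_{12},H_{23},\dots,H_{d1}$ are nonzero, because every power of $P$ then has rank $d-1$.

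**Theorem 2.** (Sensitivity at termination) *Assume (C1)–(C3), with $d$ fixed and $\varrho>0$. Then $\|\beta^{T_\alpha}-\hat\beta\|=O_P(n^{-\alpha})$, and for every direction $z$,*
$$\max_{t\le T_\alpha}\big|\log\|J_tz\|-\gamma t\big|=o_P(\log n).\tag{2}$$
*Moreover, $T_\alpha/\log n\to d(\alpha-1/2)/\log(1/\varrho)$ in probability. Consequently*
$$\|J_{T_\alpha}z\|=n^{\kappa+o_P(1)},\qquad\kappa=\frac{(\alpha-1/2)\,d\gamma}{\log(1/\varrho)}.$$

When $\gamma>0$, a tighter tolerance thus brings the output closer to the oracle estimator and takes its derivative further from the oracle's. In large models the effect appears at once.

**Theorem 3.** (One sweep) *Assume (C1)–(C3) and $d\to\infty$. There is $c>0$ such that $\|J_dz\|\ge e^{cd}$ with probability tending to one, for any sequence of directions $z$. If the errors are homoscedastic and $\Sigma=I$, then with or without an intercept,*
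$$\|J_dz\|^{1/d}\to2/\sqrt e\quad\text{in probability}.$$

At this rate, about 190 updates give a factor of $2^{53}$, the reciprocal of double precision. The last theorem treats perturbations of finite size.

**Theorem 4.** (Saturation) *Start a second run $\tilde\beta^t$ on the same data from $\beta^0+n^{-1-\nu}z$, where $z$ is a direction and $\nu>0$ is fixed.*

1. *Under the conditions of Theorem 2, if $\nu<\kappa$, then $\sup_t\|\tilde\beta^t-\beta^t\|=n^{-1+o_P(1)}$.*
2. *Under (C1)–(C3), if $d/\log n\to\infty$, then $\|\tilde\beta^d-\beta^d\|=n^{-1+o_P(1)}$, however large $\nu$ is.*

## 5. DISCUSSIONS

Accuracy and stability are separate properties of QICD. Above the critical dimension, nearby runs separate until they are about $1/n$ apart, and Gauss–Seidel contraction prevents further separation. A comparison of estimation errors will not reveal this, but differentiating through the iterations will.

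The results have four limits:

- They concern runs started near $\beta^*$.
- The exact threshold is proved for the Gaussian homoscedastic model without an intercept. For the other models we give sufficient conditions for instability.
- We do not determine the derivative after the steps have shrunk to order $1/n$, where pivots can repeat. A tolerance of $10^{-6}$ at $n=300$, as in Peng and Wang (2015), continues into that phase.
- Implementations that freeze the median weights at the current residual signs agree with (1) when $\tau=1/2$, but can differ otherwise (Kim and Basu 2025).

## APPENDIX A: NOTATION AND PRELIMINARY BOUNDS

The constants $c,C>0$ may change from line to line. We write $\tilde O(y)$ for a quantity bounded by $y$ times a nonrandom factor $n^{o(1)}$. By (C3), $d=\tilde O(1)$. Let $\|z\|_H^2=z^THz$, and let $z_{-j}$ be $z$ without coordinate $j$. The eigenvalues of $H$ lie in $[c,C]$.

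We write $G(\beta)$ for any subgradient of $L$. Almost surely no $\beta\in\mathbb R^A$ has more than $d$ zero residuals, so the choice matters only by $\tilde O(1/n)$. We use the following standard consequence of Talagrand's inequality (see Giné and Koltchinskii 2006).

**Proposition A.1.** *Let $Z_i$ be iid, let $|F|\le b$, and let $\mathcal C$ be a suitably measurable class of sets of VC dimension $V\ge1$. With probability at least $1-n^{-2}$, every $B\in\mathcal C$ satisfies*
$$\Big|\sum_{i=1}^n(FI_B)(Z_i)-nE(FI_B)\Big|\le C\sqrt{nV\log n\;E(F^2I_B)}+CbV\log n.$$

Apply this with $F$ equal to $1$, $x_j$ or $|x_j|$, truncated at $\log n$. The sets below form classes of dimension $O(d)$. We obtain an event $\mathcal E$ of probability $1-O(1/n)$ on which all active covariates are bounded by $\log n$ and
$$G(\beta)-G(\beta')=H(\beta-\beta')+\tilde O\big(\sqrt{\|\beta-\beta'\|/n}+1/n\big),\tag{A.1}$$
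$$\sum_i|x_{ij}|\,I\{x_i\in B,\ 0\le r_i(\beta)/x_{ij}\le h\}=nhH_{jj}\mu_j(B)+\tilde O(\sqrt{nh}),\tag{A.2}$$
$$\#\{i:|r_i(\beta)|\vee|r_i(\beta')|\le h\log n\}=\tilde O\big(1+nh\min\{1,h/\|\beta-\beta'\|\}\big).\tag{A.3}$$
These hold uniformly over $j$, $B\in\mathcal B_j$, $n^{-1}\le h\le n^{-7/8}$, and $\beta,\beta'$ within any fixed multiple of $b_n$ of $\beta^*$. The means and variances follow by conditioning on $x$ and using (C2). For (A.3) we also use $\Pr(|x^Tz|\le y)\le Cy$ for unit $z$. This holds because $x^Tz$ is normal, possibly degenerate, with second moment at least $c$.

**Lemma A.1.** *If $\xi\sim\mu_j$ and $\|z_{-j}\|=1$, then $\xi_{-j}^Tz_{-j}/\xi_j$ has density and second moment bounded by a constant depending only on $C_0$.*

*Proof.* By (C2), it suffices to consider the law of $x$ tilted by $x_j^2$. The moment bound is immediate, as is the density bound when $j$ is the intercept.

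Otherwise, write $x_{-j}^Tz_{-j}=bx_j+V$, with $V$ normal, independent of $x_j$, and $EV^2\ge c$. On a small fixed interval $[-c',c']$ the density of $V$ is bounded. This part contributes at most $CE|x_j|^3$ to the density of $V/x_j$. The part with $|V|>c'$ contributes a bounded amount because $1/x_j$ has a bounded density under the tilt. ∎

## APPENDIX B: PROOFS OF THE STABILITY RESULTS

**Proof of Lemma 1.** Truncation at $C\sqrt{\log(np)}$ and the VC inequality give, with probability $1-O(1/n)$,
$$\sup_{\beta\in\mathbb R^A}|G_j(\beta)-EG_j(\beta)|\le C\sqrt{d/n}\,\log(np)$$
for every coordinate $j$, active or not. We include this event in $\mathcal E$.

On any ball of radius $O(b_n)$ about $\beta^*$ in $\mathbb R^A$, it follows that $L(\beta)-L(\beta^*)=\frac12\|\beta-\beta^*\|_H^2+o(b_n^2)$. By convexity, the set $\{L\le L(\beta^0)\}$ lies in such a ball. There the penalty weights are zero on $A$ and $\lambda$ elsewhere, while $|G_j|=O(b_n)<\lambda$ for $j\notin A$. The first assertion follows by induction.

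For a prescribed sequence of earlier pivots, a difference $v_i-v_k$ is a rational function of the data. It is not identically zero, since it equals $Y_i-Y_k$ when every covariate is one. Hence the breakpoints are almost surely distinct and the pivots are locally constant. Differentiating $r_{i_t}(\beta^t)=0$ gives $J_t$. Finally, the kernel of $\Pi_{t+1}$ is spanned by $e_{j_{t+1}}$, which is not in the range $x_{i_t}^\perp$ of $\Pi_t$. ∎

We next record the contraction above scale $1/n$. Let $D^t$ be either $\beta^t-\hat\beta$ or the difference of two runs.

**Lemma B.1.** *On $\mathcal E$,*
$$D^t=P_{j_t}D^{t-1}+\tilde O\big(\sqrt{\|D^{t-1}\|/n}+1/n\big).\tag{B.1}$$
*If $d$ is fixed, then $\|D^t\|_H\le2\|D^u\|_H+\tilde O(1/n)$ uniformly over $t\ge u$. For $t\ge u+d$, the factor 2 can be replaced by a constant $\theta<1$.*

*Proof.* Both points defining $D^t$ have a subgradient whose $j$th coordinate vanishes, where $j=j_t$. By (A.1), $(HD^t)_j=\tilde O(\sqrt{\|D^t\|/n}+1/n)$. Also $D^t=P_jD^{t-1}+e_j(HD^t)_j/H_{jj}$. Together these give (B.1).

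The error in (B.1) is at most $\|D^{t-1}\|/\log n+\tilde O(1/n)$. The $P_j$ are $H$-orthogonal projections with no common nonzero fixed vector, so any $d$ consecutive ones have a product of norm less than one. Iterating proves the rest. ∎

The main step concerns a single update. Write $\delta_t=\|\beta^t-\beta^{t-1}\|$.

**Lemma B.2.** *Let $K=n^c$ with $0<c\le1/8$, and let $t=\tilde O(1)$. Let $\mathcal S_t$ be the event that $\mathcal E$ holds and $\|\beta^t-\beta^u\|\ge K^2/n$ for all $u<t$. Then*

1. $\Delta_t\le\tilde O(K^{-1/4})+2\Pr(\mathcal S_t^c\mid\mathcal F_{t-1})$;
2. $\Pr(\mathcal S_t,\ g_t\le y)=\tilde O(K^{-1/4}+Kny)$;
3. $\Pr(\mathcal S_t,\ \delta_{t+1}\le K^{1/4}/n)=\tilde O(K^{-1/4})$.

*Proof. Step 1: conditioning.* A proposed sequence of pivots determines a path from the covariates and the responses of those pivots. Whether it is the true sequence depends on the other responses only through their residual signs along that path. So, given $\mathcal F_{t-1}$, the responses are independent. Each is either known or has its original conditional density restricted to an interval whose finite endpoints have the form $x_i^T\beta^u$, $u<t$.

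Partition the line into cells of length $h=K/n$, using an independent uniform shift. Call observation $i$ *pinned* if the interval of possible values of $v_i$ does not contain the cell of $v_i$, and *free* otherwise. Let $\mathcal G$ be generated by $\mathcal F_{t-1}$, the shift, the cells of all breakpoints, and the values of the pinned ones.

The cell containing $\beta_j^t$, called the *window*, is $\mathcal G$-measurable. Rescale it to $[0,1]$. Let $M$ be the position of $\beta_j^t$, and let $U_i$ be the positions of the free breakpoints in the window. Sums below run over these free observations. Because of the shift, $M$ is uniform and independent of the data. Thus, for any bounded function $\Phi$ of the data,
$$E(\Phi\mid\mathcal F_{t-1})=6E\{M(1-M)\Phi\mid\mathcal F_{t-1}\}.\tag{B.2}$$

Put $\omega_i=|x_{ij}|$ and $\Omega=\sum\omega_i$. A pinned observation in the window has $|r_i(\beta^t)|\vee|r_i(\beta^u)|\le h\omega_i$ for some $u<t$. By (A.2) and (A.3), $\mathcal S_t$ is contained in the $\mathcal G$-measurable event $\mathcal R$ on which:

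- the covariates are bounded by $\log n$, and the window, viewed as a segment in $\mathbb R^A$, is within $O(b_n)$ of $\beta^*$;
- the window has $\tilde O(K)$ breakpoints, of which $\tilde O(1)$ are pinned;
- $\sum\omega_iI(x_i\in B)=KH_{jj}\mu_j(B)+\tilde O(K^{1/2})$ for all $B\in\mathcal B_j$.

We now condition on $\mathcal G$ and work on $\mathcal R$. By (C2), the $U_i$ are within total variation $\tilde O(Kh)=o(K^{-1/4})$ of iid uniform variables, so we treat them as such.

*Step 2: linearization.* For coefficients $w_i=\tilde O(1)$, let $\mathbb G_w(u)=\sum w_i\{I(U_i\le u)-u\}$. Bernstein's inequality on a grid shows the following, outside probability $n^{-2}$. The process $\mathbb G_w$ is $\tilde O(K^{1/2})$, and it oscillates by $\tilde O(K^{1/4})$ on intervals of length $\tilde O(K^{-1/2})$.

By (1), there is a $\mathcal G$-measurable $m\in[0,1]$ with $\Omega M+\mathbb G_\omega(M)=\Omega m+\tilde O(1)$. Since $\Omega\asymp K$,
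$$M-m=-\mathbb G_\omega(m)/\Omega+\tilde O(K^{-3/4})=\tilde O(K^{-1/2}).\tag{B.3}$$
The exceptional event is negligible in all expectations below.

*Step 3: the pivot.* As a function of $U_i$ alone, $M$ is the projection of $U_i$ onto an interval. Its derivative is $I(i_t=i)$. Integration by parts gives
$$E\{M(1-M)I(i_t=i)\}=E\{(2U_i-1)(M-m)\}.$$
Sum over the free observations with $x_i\in B$ and insert (B.3). The sum of the $2U_i-1$ has $L^2$ norm $\tilde O(K^{1/2})$, and $E\{(2U_i-1)I(U_i\le m)\}=-m(1-m)$. Therefore
$$E\{M(1-M)I(i_t\text{ free},\ x_{i_t}\in B)\}=m(1-m)\mu_j(B)+\tilde O(K^{-1/4}).$$
Also $E\{M(1-M)\}=m(1-m)+\tilde O(K^{-1/2})$. Taking $B$ to be the whole space shows that pinned pivots contribute $\tilde O(K^{-1/4})$. Now (B.2), with $\Phi=I(x_{i_t}\in B)-\mu_j(B)$, proves part 1.

If $g_t\le y$, then the pivot is pinned, or $M(1-M)\le y/h$, or some $U_i$ lies within $y/h$ of another point in the window. The last event has probability $\tilde O(K^2y/h)$. Part 2 follows from (B.2).

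*Step 4: the next update.* Put $k=j_{t+1}$, $w_i=\omega_ix_{ik}/x_{ij}$ and $\bar w=\sum w_i/\Omega$. Up to a $\mathcal G$-measurable term and an error $\tilde O(1)$, the quantity $nG_k(\beta^t)$ equals $\sum w_iI(U_i\le M)$. By Step 2 it therefore equals
$$\text{a $\mathcal G$-measurable term}+\mathbb G_{w-\bar w\omega}(m)+\tilde O(K^{1/4}).$$

By Lemma A.1 and the last property of $\mathcal R$, observations carrying half of $\Omega$ have $|x_{ik}/x_{ij}-\bar w|$ bounded away from zero. Cauchy–Schwarz gives $\sum(w_i-\bar w\omega_i)^2\ge Kn^{-o(1)}$. By the Berry–Esseen theorem, $nG_k(\beta^t)$ falls in a given interval of length $\tilde O(K^{1/4})$ with probability $\tilde O(K^{-1/4}\{m(1-m)\}^{-1/2})$. After weighting by $M(1-M)$ this is $\tilde O(K^{-1/4})$.

On $\mathcal E$, (A.1) shows that $\delta_{t+1}\le K^{1/4}/n$ forces $nG_k(\beta^t)=\tilde O(K^{1/4})$. Part 3 follows from (B.2). ∎

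**Proof of Lemma 2.** Let $H_\triangle$ be the lower triangular part of $H$, including the diagonal. Its inverse is bounded, because $H_\triangle+H_\triangle^T\succeq H$. On $\mathcal E$, (A.1) gives
$$H_\triangle(\beta^d-\beta^0)=-G(\beta^*)-H(\beta^0-\beta^*)+\tilde O(n^{-3/4}).$$
Row $t$ of $H_\triangle^{-1}$ has an entry $1/H_{tt}$, and $G(\beta^*)$ is an average of iid vectors with covariance at least $cI$. The Berry–Esseen theorem gives $\Pr(\delta_t\le n^{-2/3})=O(n^{-1/6})$ for $t\le d$. Also, $\|\beta^t-\beta^u\|\ge\delta_t$ whenever $t-d\le u<t$. So, outside a polynomially small probability, $\mathcal S_t$ holds throughout the first sweep.

Now fix $d$. For $u<t-d$, Lemma B.1 gives
$$\|\beta^t-\beta^u\|_H\ge(1-\theta)\|\beta^u-\hat\beta\|_H-\tilde O(1/n)\ge c\,\delta_t-\tilde O(1/n).$$
It also gives $T_\alpha=O(\log n)$ on $\mathcal E$.

Call update $t$ *$s$-long* if $\delta_t\ge n^{s-1}$, where $0<s\le1/4$. On $\mathcal E$, this implies $\mathcal S_t$ with $K=n^{s/3}$. By part 3 of Lemma B.2, the next update is then $(s/12)$-long, outside probability $\tilde O(n^{-s/12})$. Every sweep before the last contains an $s_0$-long update, where $s_0=(1-\alpha)/2$. Hence all updates up to $T_\alpha$ are $12^{-2d}s_0$-long, outside a polynomially small probability.

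In both cases, $\Pr(t\le T,\mathcal S_t^c)$ is polynomially small whenever $K$ is a sufficiently small power of $n$. Since $\{t\le T\}\in\mathcal F_{t-1}$, part 1 of Lemma B.2, Markov's inequality and a union bound give the assertion about $\Delta_t$. Part 2, with $K\le n^{\eta/2}$, gives the assertion about $g_t$. ∎

**Proof of Lemma 3.** Let $S_k$ be the matrix by which sweep $k$ of the product $J^*$ acts on coordinates $2,\dots,d$. These matrices are iid, so $E\log\|S_k\cdots S_1\|$ is subadditive. Each sweep annihilates $e_1$, whence
$$E\log\|S_k\cdots S_1\|\le E\log\|J^*_{kd}\|\le E\log\|S_{k-1}\cdots S_1\|+C.$$
Thus $\gamma$ exists.

Let $y,z\in\mathbb R^{d-1}$ be unit vectors, and let $z_1'$ be the first coordinate generated in a sweep from $z$. By Lemma A.1, $E\|S_1z\|^2\le C$. Given $z_1'$, the density of $S_1z$ is at most $(C/|z_1'|)^{d-1}$. Discarding the events $|z_1'|<1/\Lambda$ and $\|S_1z\|>\Lambda$ gives, for $\Lambda\ge1$,
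$$\Pr(|y^TS_1z|\le u)\le C/\Lambda+Cu\Lambda^{2d-3}.$$
With $\Lambda=u^{-1/(2d-2)}$ we obtain $E\log|y^TS_1z|\ge-C$. Iterating shows that $\gamma$ is finite. Taking $y$ to be the top right singular vector of $S_k\cdots S_2$ gives
$$E\log\|S_k\cdots S_1z\|\ge E\log\|S_k\cdots S_2\|-C,$$
which proves part 1.

For part 2, $H$ is a multiple of $\Sigma$. Under $\mu_j$, we have $\xi_j=\Sigma_{jj}^{1/2}R$ with $R$ symmetric and $R^2\sim\chi_3^2$. Independently, $\xi^TP_jz=\|P_jz\|_\Sigma Z$ with $Z$ standard normal. The update is therefore
$$z\longmapsto P_jz+\|P_jz\|_\Sigma\,Wu_j,\qquad u_j=e_j/\|e_j\|_\Sigma,\tag{B.4}$$
where $W=-Z/R$ has density $(2/\pi)(1+w^2)^{-2}$. Since $u_j$ is $\Sigma$-orthogonal to $P_jz$, the new point has density proportional to $\|\cdot\|_\Sigma^{-4}$ on the line $z+\mathbb Re_j$. ∎

**Proof of Theorem 1.** *Part 1.* We use the $\Sigma$ inner product. Write a unit vector as $u_j\sin\psi+y\cos\psi$, with $|\psi|<\pi/2$ and $y$ a unit vector orthogonal to $u_j$. The uniform measure on the sphere is proportional to $\cos^{d-2}\psi\,d\psi\,dy$. The update (B.4) keeps $y$ and draws a new angle $\psi'$ with density $(2/\pi)\cos^2\psi'$. It multiplies the norm by $\cos\psi/\cos\psi'$.

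If $d=4$, every update preserves the uniform law of the normalized vector, and $\psi$ and $\psi'$ have the same law. The logarithm of the norm has increments of mean zero, so $\gamma=0$ by Lemma 3.

Let $d\ne4$ and $q=(4-d)/2$. Consider the Hilbert space of positively homogeneous functions $F$ of degree $q$, with the $L^2$ norm of the uniform probability on the sphere. The transition operator of update $j$ is
$$(\mathcal K_jF)(\psi,y)=\frac2\pi\cos^q\psi\int F(\psi',y)\cos^{2-q}\psi'\,d\psi'.$$
Now $2-q=q+(d-2)$ and $\int\cos^{2q+d-2}\psi\,d\psi=\pi/2$. Hence $\mathcal K_j$ is the orthogonal projection onto the functions $\cos^q\psi\,F_0(y)$. These are the members of the space that do not depend on $z_j$.

We claim that
$$\|F\|^2\le C\,\mathcal D(F),\qquad\mathcal D(F)=\sum_j\|F-\mathcal K_jF\|^2.\tag{B.5}$$
The shell $\{1\le\|z\|_\infty\le4\}$ is the union of the $2d$ boxes $\{1\le\pm z_k\le4,\ \|z\|_\infty\le4\}$. By the Efron–Stein inequality, the variance of $F$ under the uniform law on each box is at most $C\mathcal D(F)$. Boxes with different $k$ overlap in positive volume. So there is a constant $m$ such that the integral of $(F-m)^2$ over the shell is at most $C\mathcal D(F)$. For $1\le\|z\|_\infty\le2$,
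$$(2^q-1)F(z)=\{F(2z)-m\}-\{F(z)-m\}.$$
Squaring and integrating proves (B.5), because $q\neq0$.

Put $F_0=F$ and $F_j=\mathcal K_jF_{j-1}$. Then $\|F\|^2-\|F_d\|^2=\sum_j\|F_j-F_{j-1}\|^2$ and $\|F-\mathcal K_jF\|\le\|F-F_j\|$. Hence $\mathcal D(F)\le d^2(\|F\|^2-\|F_d\|^2)$. By (B.5), the product $\mathcal K_d\cdots\mathcal K_1$ and its adjoint have norm at most some $\vartheta\in(0,1)$.

Take $F=\|\cdot\|_\Sigma^q$ and let $z$ be uniform on the sphere. Then $E\|J_{kd}^*z\|_\Sigma^q\le\vartheta^k$. Jensen's inequality and Lemma 3 give $qd\gamma\le\log\vartheta<0$, so $\gamma$ has the sign of $d-4$.

*Part 2.* Start from a direction $z$, and let $z^t$ be the vector after $t$ updates. Define
$$N_t=\|z^t_{-j_{t+1}}\|,\qquad W_t=z^t_{j_t}/N_{t-1}.$$
For $t\le d$ put $V_t=\sum_{k\le t}(z_k^t)^2$. Then $V_t=V_{t-1}+W_t^2N_{t-1}^2$ and $V_{t-1}\le N_{t-1}^2\le V_{t-1}+1$. Therefore
$$W_1^2\prod_{k=2}^t(1+W_k^2)\le V_t\le\prod_{k=1}^t(1+W_k^2).\tag{B.6}$$
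Each $W_t$ has a bounded conditional density, by Lemma A.1. Since $N_d^2\ge V_{d-1}W_d^2$, we get $E\log N_d\ge cd-C$. Iterating over sweeps proves the claim.

*Part 3.* First let $\Sigma$ be diagonal. By rescaling we may take $\Sigma=I$. Put $y_k=z_k^2$. Without an intercept, update $j$ replaces $y_j$ by $(Z^2/R^2)\sum_{k\ne j}y_k$. This is linear in $y$, so the expected value of $\log N_t^2$ at any later time is concave in the current $y$.

With an intercept, the replacement is $Z^2\sum_{k\ne1}y_k$ for $j=1$. For $j>1$ it is $(\sqrt{y_1}+\sigma Z)^2/R^2$, where $\sigma^2=\sum_{k\ne1,j}y_k$. Both are smaller in convex order than their counterparts without an intercept. For the first, use $ER^{-2}=1$.

For the second, $(m+\sigma Z)^2$ and $(m^2+\sigma^2)Z^2$ have equal means. Their density ratio at $s$ is proportional to $e^{-cs}\cosh(m\sqrt s/\sigma^2)$, which is log-concave. The difference of the densities thus has sign pattern $-,+,-$, which implies the convex order. The degenerate cases follow from Jensen's inequality.

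Replacing the updates one at a time, starting from the last, shows that $\gamma$ is at least its value without an intercept at the same $d$. That value is positive by part 1.

Finally, $kd\gamma\ge\inf_zE\log\|S_k\cdots S_1z\|$ for every $k$, with the infimum over unit vectors. By Lemma 3, the right side is positive for some $k$ at a diagonal $\Sigma$. It is continuous in $\Sigma$, because the transition laws are weakly continuous in $(\Sigma,z)$ and Lemma A.1 makes the logarithmic increments uniformly integrable. ∎

**Proof of Theorem 2.** Define $N_t$ and $W_t$ as above, now for $z^t=J_tz$. Switch to the independent matrices $\Pi_t^*$ from the first $t$ at which $t>T_\alpha$ or $\Delta_t>n^{-c}$. This decision is $\mathcal F_{t-1}$-measurable. By Lemma 2, with probability tending to one it changes nothing up to $T_\alpha$. The conditional distribution function of every $W_t$ is now within $n^{-c}$ of that in the independent model.

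Let $\ell_t=\log(N_t/N_{t-1})$. Since $|W_t|\le e^{\ell_t}\le1+|W_t|$, Lemma A.1 gives
$$\Pr(|\ell_t|>y\mid\text{past})\le Ce^{-y}+4n^{-c}.$$
Let $t_n\asymp\log n$ bound $T_\alpha$ on $\mathcal E$. With probability tending to one, $|\ell_t|\le c\log n$ for all $t\le t_n$. On that event, clipping the increments at $\pm y$ causes a total change with mean at most $Ce^{-y}t_n$.

Fix $y$ and a block length of $k$ sweeps. The normalized state lies on a compact sphere. The next state and the clipped increment are continuous functions of this state and $W_t$, except where $W_t=0$. In the independent model, the law of $W_t$ is atomless and weakly continuous in the state. By backward induction, the conditional mean of a clipped block sum therefore converges to its value in that model, uniformly over the past.

By Lemma 3, that value is $kd\gamma+o(k)+O(ke^{-y})$. The centered block sums are bounded martingale differences. Apply Doob's inequality, and let $n$, $y$ and $k$ tend to infinity in that order. This gives $\max_{t\le t_n}|\log N_t-\gamma t|=o_P(\log n)$. Since $N_t\le\|z^t\|\le N_{t-1}+N_t$, (2) follows.

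It remains to determine $T_\alpha$. Put $E_k=\beta^{kd}-\hat\beta$. By Lemma B.1,
$$\|E_{k+1}-E_k\|_H\ge(1-\theta)\|E_k\|_H-\tilde O(1/n),\tag{B.7}$$
which gives the stated accuracy at $T_\alpha$. For $\varrho<\varrho'<1$, apply (B.1) in a norm in which $P$ has norm less than $\varrho'$. This gives $\|E_k\|=\tilde O(\varrho'^{\,k}n^{-1/2}+1/n)$, and letting $\varrho'\downarrow\varrho$ gives the upper bound on $T_\alpha$.

For the lower bound, let $w$ be a left eigenvector of $P$, possibly complex, whose eigenvalue has modulus $\varrho$. Summing the errors in (B.1),
$$|w^*E_k|\ge\varrho^k|w^*E_0|-\tilde O\big(\varrho'^{\,k/2}n^{-3/4}+1/n\big).$$
By (A.1), $E_0=\beta^0-\beta^*+H^{-1}G(\beta^*)+\tilde O(n^{-3/4})$. The central limit theorem gives $|w^*E_0|\ge n^{-1/2}/\log n$ with probability tending to one. Because $\alpha<1$, we can take $\varrho'$ so close to $\varrho$ that the error term is negligible whenever $\varrho^k\ge n^{1/2-\alpha}$. Now (B.7) gives the lower bound. ∎

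**Proof of Theorem 3.** Make the same switch, with $T=d$. By Lemma A.1, there is $c>0$ with $\Pr(|W_t|\ge c\mid\text{past})\ge1/2$. With probability tending to one, this event occurs at least $d/3$ times and $W_1^2\ge1/d$. Since $\|J_dz\|^2=V_d$, (B.6) gives the exponential lower bound.

Suppose the errors are homoscedastic and $\Sigma=I$. Without an intercept, the conditional distribution function of $W_t$ is within $n^{-c}$ of that of $W$ in (B.4). Clipping as before and applying the martingale law of large numbers gives
$$d^{-1}\sum_{t\le d}\log(1+W_t^2)\to E\log(1+W^2)=E\log\chi_4^2-E\log\chi_3^2=2\log2-1$$
in probability. The limit $2/\sqrt e$ follows from (B.6).

With an intercept, the comparison law for $t>1$ is that of $\{m_t+(1-m_t^2)^{1/2}Z\}/R$, where $m_t^2\le V_1/V_{t-1}$. Since $V_t\ge V_{t-1}(1+W_t^2)$, we have $\max_{t\ge\sqrt d}|m_t|\to0$ in probability. The limit is therefore unchanged. ∎

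**Proof of Theorem 4.** Put $\varepsilon=n^{-1-\nu}$ and $D^t=\tilde\beta^t-\beta^t$. In part 1, Lemma B.1 gives $\sup_t\|D^t\|=\tilde O(1/n)$ on $\mathcal E$. In part 2, summing (B.1) shows that $D_*=\max_{t\le d}\|D^t\|$ is $\tilde O(\sqrt{D_*/n}+1/n)$, and hence $\tilde O(1/n)$.

Let $T$ be the smaller of the two stopping times in part 1, and let $T=d$ in part 2. As long as the runs have the same pivots, $D^t=\varepsilon J_tz$. By Theorem 2 or 3, agreement up to $T$ would contradict the upper bound. So, with probability tending to one, the pivots first differ at some $t\le T$.

Let $\tilde J_t$ be the Jacobian of the second run, and let $j=j_t$. The second run's pivot has breakpoint $\tilde\beta_j^t-\varepsilon(\tilde J_tz)_j$ in the first run. Thus
$$g_t\le\|D^t\|+\varepsilon|(\tilde J_tz)_j|.$$
Fix $0<\eta<\nu/2$. By Lemmas 2 and A.1, with probability tending to one, every $u\le T$ satisfies $g_u\ge n^{-1-\eta}$ and $|(\tilde J_uz)_{j_u}|\le n^\eta\|\tilde J_{u-1}z\|$. Since $\varepsilon\tilde J_{t-1}z=D^{t-1}$,
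$$\max\{\|D^{t-1}\|,\|D^t\|\}\ge n^{-1-2\eta}/2.$$
As $\eta$ is arbitrarily small, part 1 follows. Part 2 follows because each coordinate is updated once in a sweep, so that $\|D^u\|\le\|D^d\|+\varepsilon$ for $u\le d$. ∎
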